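# Thresholding List Pursuit: Order-Optimal Recovery of Nonnegative Signals with a Known Amplitude Threshold in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonnegative signals $x\in\mathbb R^N$ whose nonzero entries are at least a known threshold $a$ and satisfy $\sum_i\log_2(1+x_i/a)\le s$, where $N\ge 2s$. We construct a random matrix with $O(s)$ rows and a polynomial-time decoder. With high probability the matrix has norm at most one, and all these signals are recovered with error at most $(N/s)^{O(1)}\|e\|_2$, for every noise vector $e$. More generally, for columns of norm at most one and every $A$ above an absolute constant, the $\ell_1$ error $A\sqrt s\,\|e\|_2$ is attained in polynomial time from $O(s+s\log(N/s)/\log A)$ measurements. No matrix and decoder, whatever the running time, can improve this order. Signals with unknown signs are not covered.

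## 1 Introduction

Compressed sensing, founded by Candès, Romberg and Tao [3] and Donoho [6], asks for the recovery of a $K$-sparse vector $x\in\mathbb R^N$ from
$$y=\Phi x+e, \tag{1.1}$$
where $\Phi$ is an $m\times N$ matrix and $e$ is noise. A guarantee is *uniform* if one matrix serves all signals and all noise vectors.

Efficient uniform decoders fall into two families.

- Convex, greedy and combinatorial methods are stable, but use on the order of $K\log(N/K)$ measurements or more, however small the noise is [2, 3, 8, 11].
- Prony's method, and linear programming for nonnegative signals [7], need only about $2K$ measurements. Their noise amplification is a power of $N/K$ whose exponent grows with $K$ [16].

With exhaustive search, one can trade measurements for stability between these extremes. The question is whether an efficient decoder can make this trade at the optimal rate.

Our starting point is Thresholding Orthogonal Multi Matching Pursuit [17]. That algorithm is given a lower bound $a$ on the nonzero magnitudes in place of the sparsity, and its analysis assumes a bound on $\|x\|_2/a$. Its hypothesis forces a restricted isometry constant below $1/(2\sqrt K)$. We show that, for nonnegative signals, these two pieces of information are enough to reach the information-theoretic limit.

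Define
$$\mathcal X(s,a):=\Big\{x\in\mathbb R^N:\ x_i\in\{0\}\cup[a,\infty),\ \ \sum_i\log_2(1+x_i/a)\le s\Big\}. \tag{1.2}$$
Members of this class are $s$-sparse and have real, unquantized amplitudes. A $K$-sparse signal with nonzero entries in $[a,\rho a]$ belongs to it when $s\ge K\log_2(1+\rho)$. So does a nonnegative signal with threshold $a$ and $\|x\|_2\le Ra$, when $s\ge R^2$.

We introduce Thresholding List Pursuit (TLP), together with a random matrix designed for it. For $N\ge2s$ and the class $\mathcal X(s,a)$ we prove the following.

- $O(s)$ measurements give uniform polynomial-time recovery with noise amplification $(N/s)^{O(1)}$. The exponent is an absolute constant (Theorem 3.1).
- For columns of norm at most one and every $A$ above an absolute constant, the number of measurements needed for $\|\hat x-x\|_1\le A\sqrt s\,\|e\|_2$ is
$$m\asymp s+\frac{s\log(N/s)}{\log A}.$$
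This order is attained in polynomial time (Theorems 3.2 and 3.3).

We know of no earlier efficient uniform decoder attaining this order for real amplitudes. The closest result is SHO-FA [1], which uses $O(K)$ measurements of logarithmic precision and allows signs, but succeeds with high probability for each fixed signal. Algebraic methods are uniform for integer signals [10]. Our lower bound adapts the volume argument of [5].

Several ingredients are borrowed. Dyadic search for nonnegative vectors appears in [4], the three-moment test for a singleton in [9], and the transport of moments along a tree in [13]. Confining a list to a low-dimensional subspace comes from linear-algebraic list decoding [14]. The Gaussian shift in Lemma 3.5 is a standard small-ball device [15].

### 1.1 Notations

Logarithms are to base 2. The letters $C,c$ denote positive absolute constants which may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of $p=(p^{(0)},p^{(1)},p^{(2)})\in\mathbb R^3$. We put $T:=\operatorname{supp}(x)$, and $x(v):=\sum_{i\in v}x_i$ for a set of indices $v$.

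Running time is measured in real arithmetic. Least squares problems, symmetric eigenproblems and linear programs of polynomial size are treated as exact polynomial-time subroutines.

## 2 Algorithm

Let $s\ge1$ be an integer, $N\ge2s$ and $n:=\lceil\log(N/s)\rceil$. By padding $x$ with zeros we assume $N=s2^n$. The extra columns and coordinates are deleted at the end.

**The matrix.** Arrange the indices as the leaves of $s$ complete binary trees of depth $n$. Identify each node $v$ with the set of leaves below it. Let $l(v)$ be its level, which is $0$ at the roots, and let $v0,v1$ be its children.

Put $\theta_v(i):=0$ when $v$ is the leaf $i$, and
$$\theta_v(i):=\frac{3b+\theta_{vb}(i)}4\qquad(i\in vb,\ b\in\{0,1\}).$$
Thus $\theta_v$ maps $v0$ into $I_0:=[0,\frac14]$ and $v1$ into $I_1:=[\frac34,1]$. Define
$$\mu_v(x):=\sum_{i\in v}x_i\,\big(1,\theta_v(i),\theta_v(i)^2\big).$$
Then $\mu_v=M_0\mu_{v0}+M_1\mu_{v1}$, where $M_b^{-1}$ is the linear map sending $(1,\theta,\theta^2)$ to $(1,4\theta-3b,(4\theta-3b)^2)$. Its entries give $\|M_b^{-1}\|\le31$.

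Let $\mathcal H$ be the Euclidean space with one block $\mathbb R^3$ for each node. Set
$$\kappa:=2^{-14},\qquad \Psi x:=\big(\kappa^{l(v)}\mu_v(x)\big)_v\in\mathcal H,\qquad \Phi:=\frac{G\Psi}{6\cdot2^n}.$$
Here $G:\mathcal H\to\mathbb R^m$ has independent $\mathcal N(0,1/m)$ entries, $m=C_0s$, and $C_0$ is a large absolute integer. Directly from the definition,
$$\kappa^n\|z\|\le\|\Psi z\|\le 2^{1+n/2}\|z\|,\qquad \|\Psi z\|\le2\|z\|_1. \tag{2.1}$$

**The thresholding pass.** For $p\in\mathbb R^3$ let
$$q_b(p):=\min_{t\in I_b}\big(p^{(2)}-2tp^{(1)}+t^2p^{(0)}\big).$$
This function is $\frac52$-Lipschitz. Writing $\bar b=1-b$, for $x\ge0$ we have
$$q_b(\mu_v(x))\ge x(v\bar b)/4. \tag{2.2}$$

A *pass* takes $u\in\mathcal H$ and an integer $j$, called the resolution. It starts with all roots active and $p_v:=u_v$ at the roots. Going down the trees, it applies the first applicable rule to each active non-leaf node $v$, with $l=l(v)$.

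- **Stop** if $l<j$ and $p_v^{(0)}<\frac12$, or if $l\ge j$ and $p_v^{(0)}<\kappa^{j-l}$.
- **Follow $b$** if $l<j$ and $q_b(p_v)\le\frac18$, taking the least such $b$. Activate $vb$ and put $p_{vb}:=M_b^{-1}p_v$.
- **Split** otherwise. Activate both children $w$ and put $p_w:=\kappa^{-l(w)}u_w$.

Inactive nodes receive $p_v:=0$. The decisions form the *pattern* of the pass, and $c:=(\kappa^{l(v)}p_v)_v$ is its *center*.

The *anchors* are the roots and the children of stop and split nodes. Let $D$ be the diagonal operator multiplying block $v$ by $D_v:=2^{-k}$, where $k\ge0$ is the distance from $v$ up to the nearest anchor. The pass outputs $(c,D)$.

A non-leaf node of level less than $j$ is *clear* if either $p_v^{(0)}\le\frac14$, or
$$p_v^{(0)}\ge\tfrac34,\qquad q_b(p_v)\le\tfrac3{32},\qquad q_{\bar b}(p_v)\ge\tfrac5{32}\quad\text{for some }b.$$
Otherwise it is *ambiguous*. At a clear node, all vectors within $1/100$ of $p_v$ lead to the same decision, and that decision is not a split. The pass is *admissible* if it has at most $7s$ ambiguous nodes and at most $25s$ splits.

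Throughout, $\varepsilon_j:=\kappa^j\sqrt s$.

**Algorithm: TLP$(s,a)$**

**Input:** $a$, $s$, $G$ and $y$.

**Initialization Stage:** Multiply $y$ by $6\cdot2^n/a$. Set $j:=-s$, $\mathcal L_j:=\{0\}\subset\mathcal H$ and $J:=2\lceil\log N\rceil$.

**Iteration Stage:** While $j<J$, put $\xi:=\varepsilon_{j+4}/7$ and do the following.

*Step 1.* Run a pass at resolution $j$ on each $u\in\mathcal L_j$. For each admissible output $(c,D)$, find the minimizer $w^*$ of
$$Q(w):=\frac{\|D^{-1}(w-c)\|^2}{(2\varepsilon_j)^2}+\frac{\|Gw-y\|^2}{\xi^2}.$$
Let $P$ be the matrix of the quadratic part of $Q$. Let $U$ be the span of its eigenvectors with eigenvalues at most $(4\xi)^{-2}$. Propose all points $w^*+h$, where $h$ runs through a $\xi$-net of the ball of radius $3\varepsilon_j$ in $U$.

*Step 2.* Run a pass at resolution $j+4$ on each proposal. Keep its center $c'$ if the output $(c',D')$ is admissible and
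$$\min_w\left\{\frac{\|D'^{-1}(w-c')\|^2}{(2\varepsilon_{j+4})^2}+\frac{\|Gw-y\|^2}{\xi^2}\right\}\le2.$$

*Step 3.* Let $\mathcal L_{j+1}$ be a maximal subset of the kept centers with mutual distances at least $\varepsilon_{j+1}/2$. If it has more than $36^{\lceil\log N\rceil}$ elements, discard it and go to the output. Otherwise set $j:=j+1$.

**Output:** For each $u$ in each list, let $\Omega$ consist of $s$ leaves with the largest values $u_i^{(0)}$, and minimize $\|y-G\Psi z\|$ over vectors $z$ supported in $\Omega$. Return $\hat x:=az$ for a solution with the smallest residual.

The lists are needed because, with $O(s)$ rows, $G$ can nearly annihilate some relevant directions. We will show that there are fewer than $n$ such directions in each step, and that the resulting ambiguity does not accumulate.

## 3 Analysis of the Algorithm

### 3.1 Analysis and Proofs

In the lemmas we take $a=1$. The first four are deterministic.

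**Definition 3.1.** A non-leaf node $v$ is *wide* for $x$ if $q_b(\mu_v(x))>1/16$ for both values of $b$.

**Lemma 3.1.** *Let $x\in\mathcal X(s,1)$ and $\nu(t):=\sum_i\min(1,x_i/t)$. A family of disjoint nodes with $x(v)\ge t$ has at most $\nu(t)$ members, and*
$$\sum_{k\ge0}\nu(4^k/32)\le6s. \tag{3.1}$$
*At most $6s$ nodes are wide for $x$.*

*Proof.* Each node with $x(v)\ge t$ contributes at least $1$ to $\nu(t)$, which gives the first claim. For $x_i\ge1$,
$$\sum_{k\ge0}\min(1,32x_i/4^k)\le5+\tfrac12\log x_i\le6\log(1+x_i).$$
Summing over $T$ gives (3.1).

Put $\beta(v):=\min(x(v0),x(v1))$. From $v=v_0$, descend through a child of largest mass at each step. This gives a path $v_0,v_1,\dots$ ending at a leaf $i^*$. For $i\in v_k$ we have $|\theta_v(i)-\theta_v(i^*)|\le4^{-k}$. Taking $t=\theta_v(i^*)$ in the definition of $q_b$ yields
$$\min_bq_b(\mu_v(x))\le\sum_k16^{-k}\beta(v_k).$$
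Hence a wide node has $\beta(v_k)\ge4^k/32$ for some $k$, and the pair $(k,v_k)$ determines $v$.

The nodes of mass at least $t$ form a forest with at most $\nu(t)$ terminal nodes. Such a forest has at most $\nu(t)$ nodes with two children. So at most $\nu(t)$ nodes satisfy $\beta\ge t$, and (3.1) finishes the proof. □

**Lemma 3.2.** *Fix a pass. Let $h_v,f_v\ge0$, with $f$ vanishing off the anchors. Suppose $h_v\le f_v$ at the roots, and*
$$h_w\le h_v/8+f_w \tag{3.2}$$
*whenever $w$ is a child of $v$. Then $\|(h_v/D_v)_v\|\le1.6\|f\|$. The same holds with both vectors restricted to levels less than $j$.*

*Proof.* Put $g_v=h_v/D_v$. Since $D_w\ge D_v/2$, and $D_w=1$ at anchors, we have $g_w\le g_v/4+f_w$. Each node has at most two children. Therefore $\|g\|\le\frac{\sqrt2}4\|g\|+\|f\|$, with or without the restriction. □

The next lemma is where the threshold is used. A neglected branch has mass either zero or at least one, and in the second case it creates a proportional error in the moments of its parent.

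**Lemma 3.3.** *Let $x\in\mathcal X(s,1)$ and $\|u-\Psi x\|\le\varepsilon_j$. Then the pass on $u$ at resolution $j$ is admissible, and*
$$\|D^{-1}(\Psi x-c)\|\le2\varepsilon_j.$$

*Proof.* Put $E_v:=|\mu_v(x)-p_v|$ and $h_v:=\kappa^{l(v)}E_v$. Note that $x(v)\le|\mu_v(x)|\le\sqrt3\,x(v)$. We verify the hypotheses of Lemma 3.2, with $f_w=0$ unless stated otherwise.

If $w$ is a root or the child of a split node, take $f_w:=h_w=|u_w-(\Psi x)_w|$. Otherwise let $v$ be the parent of $w$. There are four cases.

1. *The node $v$ is inactive.* Then $E_w\le\sqrt3\,x(v)\le\sqrt3E_v$.

2. *The pass stops at $v$ and $l(v)<j$.* Since $p_v^{(0)}<\frac12$ and $x(v)\in\{0\}\cup[1,\infty)$, we have $x(v)\le2E_v$. Hence $E_w\le2\sqrt3E_v$.

3. *The pass stops at $v$ and $l(v)\ge j$.* Then $\kappa^{l(v)}x(v)\le h_v+\kappa^j$, so $h_w\le\sqrt3\kappa(h_v+\kappa^j)$. Take $f_w:=\sqrt3\kappa^{j+1}$.

4. *The pass follows $b$ at $v$.* By (2.2), $x(v\bar b)/4\le\frac18+\frac52E_v$. As $x(v\bar b)$ is zero or at least one, $x(v\bar b)\le20E_v$. Both $|\mu_{v\bar b}(x)|$ and $|M_{\bar b}\mu_{v\bar b}(x)|$ are therefore at most $35E_v$. Thus $E_{v\bar b}\le35E_v$ and
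$$E_{vb}=\big|M_b^{-1}\big(\mu_v(x)-p_v-M_{\bar b}\mu_{v\bar b}(x)\big)\big|\le1116E_v.$$

Since $1116\kappa<1/8$, inequality (3.2) holds in all cases.

Case 3 does not occur at levels less than $j$. Lemma 3.2 therefore gives $\sum_{l(v)<j}h_v^2\le4\kappa^{2j}s$. A node at these levels with $E_v>1/100$ has $h_v>2\kappa^j$, so there are at most $s$ such nodes.

Consider any other non-leaf node at these levels which is not wide. If $x(v)=0$, it is clear. Otherwise $x(v)\ge1$ and $q_b(\mu_v(x))\le1/16$ for some $b$. Then (2.2) gives $x(v\bar b)=0$ and $q_{\bar b}(\mu_v(x))\ge1/4$. Replacing $\mu_v(x)$ by $p_v$ changes $q_0$ and $q_1$ by at most $1/40$, so the node is again clear. By Lemma 3.1, at most $7s$ nodes are ambiguous.

It follows that there are at most $7s$ splits at levels less than $j$, and hence at most $8s$ active nodes at level $j$. A split node at level $j+k$, with $k\ge1$, has $p_v=\kappa^{-l(v)}u_v$ and $p_v^{(0)}\ge\kappa^{-k}$. It therefore satisfies
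$$x(v)\ge\kappa^{-k}/2\ge4^k/32\qquad\text{or}\qquad|u_v-(\Psi x)_v|\ge\kappa^j/2.$$
Over all $k$, at most $6s$ nodes satisfy the first alternative, by Lemma 3.1, and at most $4s$ satisfy the second. There are thus at most $25s$ splits, and the pass is admissible.

There are at most $26s$ stop nodes. Consequently
$$\|f\|\le\varepsilon_j+\sqrt3\kappa^{j+1}\sqrt{52s}\le1.01\varepsilon_j.$$
Lemma 3.2 completes the proof. □

An admissible pass has at most $26s$ active nodes at each level and at most $103s$ anchors. Hence
$$\|D\|\le1,\qquad\|D\|_F^2\le3\cdot103s\sum_{k\ge0}2^k4^{-k}=618s. \tag{3.3}$$
The forest has fewer than $2^{n+1}s$ nodes, so at most $2^{Cns}$ different operators $D$ occur in admissible passes.

Near any given point there are far fewer possibilities.

**Lemma 3.4.** *There is an integer $d$ with $618s\le d\le Cs$ such that, for every $j$, there is a countable family $\mathcal Z_j$ of admissible outputs $(\zeta,D)$ at resolution $j$ with the following properties.*

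*(a) For each admissible output $(c,D)$ at resolution $j$, some $(\zeta,D)\in\mathcal Z_j$ satisfies $\|D^{-1}(c-\zeta)\|\le2\varepsilon_j$.*

*(b) For $R\ge2$, any ball of radius $5R\varepsilon_j$ contains $\zeta$ for at most $R^d$ members of $\mathcal Z_j$.*

*Proof.* We first show that, for $\rho\ge2$, the admissible passes with centers in a ball of radius $\rho\varepsilon_j$ have at most $\rho^{Cs}$ patterns.

Fix one of these passes as a reference, with vectors $p_v^*$. At each of its clear nodes, active or not, call the decision determined by $p_v^*$ the *default*. Another pass can make a non-default decision there only if $|p_v-p_v^*|>1/100$. The two centers are within $2\rho\varepsilon_j$ of each other. So at level $j-k$, with $k\ge1$, this happens at no more than $4\cdot10^4\rho^2\kappa^{2k}s$ nodes.

The pattern of the other pass can be reconstructed from the top down using three pieces of data.

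1. Its decisions at the ambiguous nodes of the reference. There are at most $5^{7s}$ possibilities.
2. For each level $j-k$, a word of length $26s$ listing its decisions at its active nodes in order. We write a blank for a default decision, an ambiguous node of the reference, or an unused position.
3. Its decisions at levels at least $j$. These are at most $51s$ stops and splits, giving at most $2^{51s}$ possibilities.

Let $k_0\le C\log\rho$ be the least positive integer with $4\cdot10^4\rho^2\kappa^{2k_0}\le1$. For $k\le k_0$ there are at most $5^{26s}$ words. For $k=k_0+i$, a word has at most $4^{-i}s$ nonblank letters. Giving each nonblank letter weight $2^{-i}$ bounds the number of such words by
$$2^{i4^{-i}s}(1+4\cdot2^{-i})^{26s}.$$
The product of these bounds over $i\ge1$ is at most $2^{Cs}$. This proves the bound on patterns.

Centers with a fixed pattern lie in a subspace of dimension at most $153s$, parametrized by the blocks at the roots and at the children of split nodes. For two such centers, apply Lemma 3.2 with $h_v=|c_v-c_v'|$ and with $f=h$ on the anchors. It gives $\|D^{-1}(c-c')\|\le2\|c-c'\|$.

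For each pattern choose a maximal $\varepsilon_j$-separated set of its admissible centers, and let $\mathcal Z_j$ consist of the resulting pairs. Then (a) holds. The count in (b) is at most $(5R)^{Cs}(10R+1)^{153s}$, which is at most $R^d$ when $d$ is a sufficiently large constant multiple of $s$. □

We now bound the number of well-separated candidates which the measurements can confuse.

**Lemma 3.5.** *Let $m\ge25d$. Let $\mathcal Z$ be a fixed countable family of pairs $(\zeta,D)$, where $D$ is positive diagonal, $\|D\|\le1$ and $\|D\|_F^2\le d$. Suppose every ball of radius $R\ge2$ contains $\zeta$ for at most $R^d$ pairs. Fix $u^0\in\mathcal H$. Call a pair alive if $\|GD\|_F^2\le2(d+n)$ and there is $u$ with*
$$\|D^{-1}(u-\zeta)\|\le1,\qquad\|G(u-u^0)\|\le1.$$
*Let $\sigma_0\ge1$ be an integer. The probability that more than $36^{\sigma_0}$ alive pairs have their points $\zeta$ at mutual distances at least $2^{31}$ is at most $e^{3nd}2^{-m\sigma_0/2}$.*

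*Proof.* Translate so that $u^0=0$.

*A fixed tuple.* Fix $q\le d$ pairs $(\zeta_i,D_i)$ with linearly independent $\zeta_i$. Let $h_i$ be the distance from $\zeta_i$ to the span of its predecessors. We claim that
$$\mathbb P(\text{all }q\text{ pairs are alive})\le e^{3nd}\,2^{7mq}\prod_{i\le q}h_i^{-m}. \tag{3.4}$$

Put $\tau^2:=1/(6(d+n))$ and $w_i:=\zeta_i+\tau D_ig_i$, where the $g_i$ are standard Gaussian vectors, independent of each other and of $G$. Fix $G$ for which the pairs are alive, with witnesses $u_i$. The set
$$S:=\{z:\|z\|\le1,\ \|Gz\|\le1\}$$
is symmetric, and Markov's inequality gives $\mathbb P(\tau D_ig_i\in S)\ge1/2$.

For a symmetric set $S'$ and a standard Gaussian $g$, averaging the density over opposite points gives
$$\mathbb P(g\in h+S')\ge e^{-\|h\|^2/2}\,\mathbb P(g\in S').$$
Taking $h=D_i^{-1}(u_i-\zeta_i)/\tau$, we find that $w_i\in u_i+S$ with probability at least $\frac12e^{-3(d+n)}$. On that event, $\|w_i-\zeta_i\|\le2$ and $\|Gw_i\|\le2$. By Fubini's theorem, the left side of (3.4) is at most
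$$\big(2e^{3(d+n)}\big)^q\sup_Y\mathbb P\big(\|GY\|_F^2\le4q\big).$$
Here $Y$ ranges over fixed matrices with $\|Y-Z\|_F^2\le4q$, where $Z:=[\zeta_1,\dots,\zeta_q]$.

Markov's inequality applied to $\exp(-m\|GY\|_F^2/2)$ gives
$$\mathbb P\big(\|GY\|_F^2\le4q\big)\le e^{2mq}\det(I+Y^*Y)^{-m/2}.$$
We have $\frac12Z^*Z\preceq Y^*Y+(Y-Z)^*(Y-Z)$. For positive semidefinite $B_1,B_2$ we also have $\det(I+B_1+B_2)\le\det(I+B_1)e^{\operatorname{tr}B_2}$. Therefore
$$\det(I+Y^*Y)\ge(2e^4)^{-q}\det(Z^*Z)=(2e^4)^{-q}\prod_i h_i^2.$$
Since $2e^{3d}(\sqrt2e^4)^m\le2^{7m}$, claim (3.4) follows.

*A covering bound.* Let $V_0\subset\dots\subset V_r$ be subspaces with $\dim V_i=i$, and let $k_1\ge\dots\ge k_{r+1}\ge0$ be integers. We claim that the set
$$\mathcal B:=\{z:\operatorname{dist}(z,V_{i-1})\le2^{k_i+1}\text{ for }1\le i\le r+1\} \tag{3.5}$$
is covered by $9^{k_1+\dots+k_r}$ balls of radius $2^{k_{r+1}+2}$.

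For an integer $t\ge k_{r+1}+3$, put $i(t):=\#\{i:k_i\ge t-2\}\le r$. Every point of $\mathcal B$ is within $2^{t-2}$ of $V_{i(t)}$. So the part of $\mathcal B$ in a ball of radius $2^t$ is covered by $9^{i(t)}$ balls of radius $2^{t-1}$. Start with one ball of radius $2^{k_1+2}$ and iterate. The claim follows because $\sum_ti(t)=\sum_{i\le r}(k_i-k_{r+1})$.

*Selection of a tuple.* Take a finite family of $M$ alive pairs, separated as in the statement. Successively choose a pair whose point is farthest from the span of those already chosen. Stop when $d$ pairs have been chosen or the next distance is less than $2^{28}$. Let $h_1\ge\dots\ge h_q$ be the chosen distances, and put
$$k_i:=\lfloor\log h_i\rfloor\ge28,\qquad\sigma:=\sum_{i\le q}k_i.$$

If $q<d$, apply the covering bound with $r=q$ and $k_{q+1}=27$. Each ball contains at most one of the separated points, so $M\le9^\sigma$. If $q=d$, take $k_{q+1}=k_q$. Each ball then accounts for at most $2^{(k_q+2)d}\le4^\sigma$ pairs. In both cases $M\le36^\sigma$. Thus $M>36^{\sigma_0}$ implies $\sigma>\sigma_0$.

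Finally we count the tuples that can be selected. There are at most $2^\sigma$ sequences $(k_i)$ with sum $\sigma$. Given this sequence and the first $i-1$ pairs, the point $\zeta_i$ lies in a set of the form (3.5) with $r=i-1$. So the $i$th pair has at most $9^\sigma2^{(k_i+2)d}$ possibilities. The number of tuples with a given $\sigma$ is therefore at most
$$2^\sigma36^{\sigma d}\le2^{m\sigma/4}.$$
Since $7q\le\sigma/4$, (3.4) shows that each tuple is alive with probability at most $e^{3nd}2^{-3m\sigma/4}$. Summing over $\sigma>\sigma_0$ proves the lemma. □

We use three standard facts about $G$; see [8, Chapters 8 and 9] and [12].

- If $F$ is 1-Lipschitz in the Frobenius norm, each one-sided deviation of $F(G)$ from its mean by at least $t$ has probability at most $e^{-mt^2/2}$.
- $\mathbb E\|G\|\le1+\sqrt{\dim\mathcal H/m}$.
- (Gordon) If $\Gamma$ is a closed subset of the unit sphere and $g$ is standard Gaussian, then
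$$\mathbb E\inf_{z\in\Gamma}\|Gz\|\ge\sqrt{\frac m{m+1}}-\frac1{\sqrt m}\,\mathbb E\sup_{z\in\Gamma}\langle g,z\rangle.$$

**Lemma 3.6.** *If $C_0$ is large enough, the following statements hold together with probability at least $0.99$.*

*(a) $\|G\Psi\|\le6\cdot2^n$, and $\|G\Psi z\|\ge2^{-n-3}\kappa^n\|z\|$ for all $2s$-sparse $z$.*

*(b) For every $D$ from an admissible pass, any subspace on which*
$$\|D^{-1}z\|\le4\kappa^{-4}\|z\|\quad\text{and}\quad\|Gz\|\le\|z\|/4$$
*has dimension less than $n$.*

*(c) For every $x\in\mathcal X(s,1)$ and $-s\le j\le J+4$, consider the pairs $(\zeta,D)\in\mathcal Z_j$ for which some $w$ satisfies*
$$\|D^{-1}(w-\zeta)\|\le5\varepsilon_j,\qquad\|G(w-\Psi x)\|\le4\varepsilon_j.$$
*Any subfamily whose points $\zeta$ are at mutual distances at least $5\cdot2^{31}\varepsilon_j$ has at most $36^{\lceil\log N\rceil}$ members.*

*Proof.* (a) Since $\dim\mathcal H\le6s2^n$, we have $\|G\|\le3\cdot2^{n/2}$ except with probability $e^{-m/2}$. With (2.1), this gives the upper bound.

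Put $t:=2^{-n-3}$. For each index set $S$ of size $2s$, take a $t2^{-n-2}$-net of the unit sphere of $\Psi(\mathbb R^S)$. These nets contain at most $2^{Cns}$ points in total. For a fixed unit vector $z$,
$$\mathbb P(\|Gz\|\le2t)\le(2\sqrt e\,t)^m\le2^{-nm}.$$
Outside a further event of probability $2^{Cns-nm}$, we therefore have $\|Gz\|\ge t$ on all these spheres. Now apply (2.1).

(b) Fix $D$ and let $\Gamma:=\{z:\|z\|=1,\ \|D^{-1}z\|\le4\kappa^{-4}\}$. We may assume that $\Gamma$ contains an orthonormal $n$-tuple. By (3.3), $\mathbb E\sup_\Gamma\langle g,z\rangle\le4\kappa^{-4}\sqrt d$. Gordon's inequality gives $\mathbb E\inf_\Gamma\|Gz\|\ge1/2$ when $C_0$ is large.

Let $F(G)$ be the infimum of $(\sum_{i\le n}\|Gz_i\|^2)^{1/2}$ over orthonormal $n$-tuples in $\Gamma$. This function is 1-Lipschitz and has mean at least $\sqrt n/2$. A subspace violating (b) forces $F(G)\le\sqrt n/4$, which has probability at most $e^{-mn/32}$. Take a union bound over the $2^{Cns}$ operators $D$.

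(c) By concentration, $\|GD\|_F\le\sqrt d+\sqrt n$ for all these operators, except with probability $2^{Cns}e^{-mn/2}$.

Put $\delta:=\kappa^{J+4}/(6\cdot2^n)\ge N^{-C}$. Round the entries of $x$ down to multiples of $\delta$, obtaining $x^0$. By (a), $\|G\Psi(x-x^0)\|\le\varepsilon_{J+4}\le\varepsilon_j$.

At most $N^{Cs}$ vectors $x^0$ arise. Indeed, there are at most $(N+1)^s$ supports. The integers $b_i:=\lceil\log(1+x_i)\rceil$, $i\in T$, have sum at most $2s$, and can be chosen in at most $4^s$ ways. Given them, the rounded entries have at most $\prod_{i\in T}(2^{b_i}/\delta)\le(4/\delta)^s$ possibilities.

For each $x^0$ and $j$, apply Lemma 3.5 with unit of length $5\varepsilon_j$, with $u^0=\Psi x^0$ and with $\sigma_0=\lceil\log N\rceil$. Its hypotheses hold by Lemma 3.4 and (3.3), and $\mathcal Z_j$ does not depend on $G$. The total failure probability is at most $N^{Cs}e^{3nd}N^{-m/2}$.

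Since $1\le n\le\log N$, all the failure probabilities sum to less than $0.01$ when $C_0$ is large. □

**Theorem 3.1.** *There are absolute constants $C_0,C_1$ such that, for all integers $s\ge1$ and $N\ge2s$, the following holds with probability at least $0.99$. The matrix $\Phi$ has $C_0s$ rows and $\|\Phi\|\le1$. For every $a>0$, every $x\in\mathcal X(s,a)$ and every $e$, TLP$(s,a)$ applied to $y=\Phi x+e$ runs in time $N^{O(1)}$ and returns an $s$-sparse vector with*
$$\|\hat x-x\|\le(N/s)^{C_1}\|e\|.$$
*In particular, $\hat x=x$ when $e=0$. If $\|e\|<\frac a2(s/N)^{C_1}$, then $T=\{i:\hat x_i\ge a/2\}$.*

*Proof.* Assume the conclusions of Lemma 3.6. Part (a) gives $\|\Phi\|\le1$. After the initial rescaling we may write $y=G\Psi x+e$ with $x\in\mathcal X(s,1)$.

*Running time.* On the space $U$ in Step 1 we have $\langle Pz,z\rangle\le\|z\|^2/(4\xi)^2$. This implies both inequalities in Lemma 3.6(b), so $k:=\dim U<n$. For $k\ge1$, take as the net the points of a cubic grid of mesh $\xi/\sqrt k$ lying in the ball of radius $3\varepsilon_j+\xi$. By volume comparison it has at most $(C\varepsilon_j/\xi)^k\le2^{Cn}$ points, and they can be listed coordinate by coordinate. Step 3 keeps every list of polynomial size, and there are at most $s+J$ iterations. The running time is therefore polynomial.

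*Induction.* Call $\mathcal L_j$ *correct* if it contains a point within $\varepsilon_j$ of $\Psi x$. The initial list is correct, because
$$\|\Psi x\|\le2\|x\|_1\le2\prod_i(1+x_i)\le2^{s+1}\le\varepsilon_{-s}.$$
Suppose $\mathcal L_j$ is correct and $\|e\|\le\xi=\varepsilon_{j+4}/7$. We show that $\mathcal L_{j+1}$ is correct and is not discarded.

By Lemma 3.3, one of the passes in Step 1 is admissible and has $Q(\Psi x)\le2$. Then $z:=\Psi x-w^*$ satisfies $\langle Pz,z\rangle\le2$. Hence $\|z\|\le\|D^{-1}z\|\le3\varepsilon_j$, and the component of $z$ orthogonal to $U$ has norm less than $6\xi$. So some proposal is within $7\xi=\varepsilon_{j+4}$ of $\Psi x$.

By Lemma 3.3 again, its center is kept in Step 2 and is within $2\varepsilon_{j+4}$ of $\Psi x$. By maximality, $\mathcal L_{j+1}$ contains a point within $\varepsilon_{j+1}/2+2\varepsilon_{j+4}\le\varepsilon_{j+1}$ of $\Psi x$.

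For any $c'\in\mathcal L_{j+1}$, take $(\zeta,D')\in\mathcal Z_{j+4}$ from Lemma 3.4(a). The minimizer $w$ in Step 2 satisfies
$$\|D'^{-1}(w-\zeta)\|\le(2\sqrt2+2)\varepsilon_{j+4}\le5\varepsilon_{j+4},\qquad\|G(w-\Psi x)\|\le3\xi.$$
Also $\|c'-\zeta\|\le2\varepsilon_{j+4}$. Distinct list elements therefore give points $\zeta$ at distance at least
$$\varepsilon_{j+1}/2-4\varepsilon_{j+4}=(2^{41}-4)\varepsilon_{j+4}.$$
By Lemma 3.6(c), the list is not discarded.

*Output.* By induction there is a correct list $\mathcal L_j$ for which either $j=J$ or $\varepsilon_j<7\kappa^{-4}\|e\|$. Take $u\in\mathcal L_j$ within $\varepsilon_j$ of $\Psi x$, and put $z_i:=\kappa^{-n}u_i^{(0)}$ at the leaves. Then $\|z-x\|\le\kappa^{-n}\varepsilon_j$.

Match each $i\in T\setminus\Omega$ with a distinct $i'\in\Omega\setminus T$. Since $z_i\le z_{i'}$, we have $x_i\le|x_i-z_i|+|x_{i'}-z_{i'}|$. Consequently
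$$\|x_{T\setminus\Omega}\|\le\sqrt2\,\kappa^{-n}\varepsilon_j.$$
If $j=J$, the right side is less than one, so $T\subseteq\Omega$. Otherwise it is at most $2^{Cn}\|e\|$. In both cases the least squares residual on $\Omega$ is at most $2^{Cn}\|e\|$.

The returned vector has no larger residual, and differs from $x$ by a $2s$-sparse vector. Lemma 3.6(a) bounds its error by $2^{Cn}\|e\|$. Undoing the rescaling costs a factor $6\cdot2^n$. Finally, $2^n\le(N/s)^2$ for the original value of $N$. □

### 3.2 The Optimal Number of Measurements

Merging coordinates preserves both nonnegativity and the threshold. This allows us to deduce the whole trade-off from Theorem 3.1.

We use the following result [8, Theorem 13.11], which goes back to [2]. Let $F$ be a zero-one matrix with $t$ ones in each column. Suppose that any $k\le2s$ columns together meet at least $7tk/8$ rows. Then for all $z$ and all $|S|\le s$,
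$$\|z_S\|_1\le\tfrac12\|z_{S^c}\|_1+\tfrac2t\|Fz\|_1. \tag{3.6}$$

**Theorem 3.2.** *There is an absolute constant $A_0$ with the following property. For all $N\ge2s$ and $A\ge A_0$, there are a random matrix $\Phi$ with*
$$m\le C\Big(s+\frac{s\log(N/s)}{\log A}\Big)$$
*rows and a decoder, given $a$, such that the following holds with probability at least $0.97$. The columns of $\Phi$ have norm at most one, the decoder runs in time $N^{O(1)}$, and*
$$\|\hat x-x\|_1\le A\sqrt s\,\|e\|\qquad\text{for all }a>0,\ x\in\mathcal X(s,a)\text{ and }e. \tag{3.7}$$

*Proof.* Put $A_0:=32\cdot2^{18C_1}$ and
$$B:=\min\big\{\lfloor(A/32)^{1/C_1}\rfloor,\ 2^{18}\lceil N/s\rceil\big\},\qquad t:=16\Big\lceil\frac{\log(200N/s)}{\log B}\Big\rceil.$$
Then $B\ge2^{18}$ and $t\le C(1+\log(N/s)/\log A)$.

Let $F$ have $t$ blocks of $Bs$ rows. In each block, each column has a single one in an independent uniformly chosen row. Expose the $tk$ choices for a fixed set of $k\le2s$ columns. Each choice repeats an earlier row with conditional probability at most $k/(Bs)$. So the expansion condition fails with probability at most
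$$\sum_{k=1}^{2s}\left[\frac{eN}k\Big(\frac{2^8k}{Bs}\Big)^{t/8}\right]^k.$$
The bracket increases with $k$. At $k=2s$ it is at most $\frac{eN}{2s}B^{-t/16}<1/100$. Thus (3.6) holds except with probability $1/99$.

Since $\log(1+\cdot)$ is subadditive on $[0,\infty)$, the vector $Fx$ belongs to $\mathcal X(ts,a)$ in dimension $tBs$. Let $\Phi_0$ be the matrix of Theorem 3.1 for these parameters, and put $\Phi:=\Phi_0F/\sqrt t$. It has $C_0ts$ rows, and its columns have norm at most one.

Applying TLP$(ts,a)$ to $\sqrt t\,y$ gives a $ts$-sparse vector $\hat u$ with
$$\|\hat u-Fx\|_1\le\sqrt{2ts}\,B^{C_1}\sqrt t\,\|e\|.$$
Let $\hat x$ minimize $\|F\hat x-\hat u\|_1$ over $\hat x\ge0$, which is a linear program. For $z:=\hat x-x$ we obtain
$$\eta:=\|Fz\|_1/t\le2\sqrt2\,B^{C_1}\sqrt s\,\|e\|.$$
The column sums of $F$ give $|\sum_iz_i|\le\eta$. Since $z\ge0$ off $T$, it follows that $\|z_{T^c}\|_1\le\|z_T\|_1+\eta$. Combining this with (3.6) gives
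$$\|z\|_1\le11\eta\le32B^{C_1}\sqrt s\,\|e\|\le A\sqrt s\,\|e\|.\qquad\square$$

**Theorem 3.3.** *Let $N\ge2s$ and $A\ge2$. Suppose an $m\times N$ matrix with columns of norm at most one admits a decoder satisfying (3.7), with no restriction on running time. Then*
$$m\ge c\Big(s+\frac{s\log(N/s)}{\log A}\Big).$$

*Proof.* Take $a=1$. The matrix is injective on $\mathcal X(s,1)$, which contains a copy of the cube $[1,3]^{\lfloor s/2\rfloor}$. Hence $m\ge\max(1,\lfloor s/2\rfloor)\ge s/3$.

Put $B:=\lfloor N/s\rfloor$ and fix $s$ disjoint groups of $B$ indices. Let $x$ be the indicator vector obtained by choosing one index independently and uniformly from each group. Then $\mathbb E\|\Phi x-\mathbb E\Phi x\|^2\le s$. So at least $B^s/2$ of these vectors have images in one ball of radius $\sqrt{2s}$.

Cover that ball by at most $(7A)^m$ balls of radius $\sqrt s/(2A)$. Applying (3.7) at the center of a small ball shows that any two signals mapped into it have $\ell_1$ distance at most $s$. They differ in at most $s/2$ groups, so a small ball accounts for at most $2^sB^{s/2}$ signals. Therefore
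$$(7A)^m\ge(B/16)^{s/2}.$$
This gives $s\log(N/s)/\log A\le8m+5s\le23m$, which completes the proof. □

For the class (1.2), the requirement of polynomial running time thus costs only a constant factor in the number of measurements, at every noise amplification above an absolute constant. The matrices are specially designed, and our constants are far too large for practical use. For $K$-sparse signals the order is optimal in terms of $K$ when the dynamic range is bounded. Nonnegativity is essential to Lemma 3.3, since entries of opposite signs can cancel in all three moments. We do not know whether the same trade-off holds in polynomial time for unknown signs or for unrestricted dynamic range.
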